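# How much can the exponent speed up the generalized FB neural network for second-order cone programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the local exponential rate of the generalized Fischer–Burmeister neural network can be improved through its exponent $p$. All results concern strictly complementary KKT points with nonsingular Jacobian. For constant $p$, the rate is nondecreasing in $p$ and equals that of the natural residual network at $p=2$. For $p>2$ it is larger by at most the sharp factor $(2-2/p)^2$. In contrast, periodic switching between any two exponents can gain a factor exponential in the dimension, on suitable strongly convex quadratic programs with one cone. We also give upper bounds valid for all time-dependent exponents in a compact interval. For exponents in $[4/3,2]$ and networks with $d\ge 9$ neurons, the largest possible gain over the best constant exponent lies between $2^{d-8}/d$ and $2^{d+1}/d$.

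*Keywords:* Neural network; Generalized FB function; Exponential stability; Second-order cone; Switched system

## 1. Introduction

We consider the second-order cone program (SOCP)

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad -g(x)\in\mathcal K,\tag{1}$$

where $A\in\mathbb R^{m\times n}$, the mappings $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^l$ are twice continuously differentiable, and $\mathcal K$ is a product of second-order cones

$$\mathcal K^{n_i}=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{n_i-1}:\|z_2\|\le z_1\}.$$

A gradient neural network for (1) is the steepest descent flow of the squared residual of the KKT conditions. It has $d=n+m+l$ state variables, or neurons, and it depends on the function used to encode complementarity.

Networks based on the Fischer–Burmeister (FB) function and on the cone projection were introduced for SOCPs in [8]. Smoothed versions of the natural residual (NR) function were used in [10,16]. Miao, Chen and Ko [11] used the generalized FB function of [13], which contains an exponent $p$, and obtained exponential stability under a nonsingularity assumption.

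The effect of $p$ was left unexplained. For nonlinear complementarity problems, larger exponents were reported to converge faster [3]. In the experiments of [11], raising $p$ helped in one example, hurt in another, and had little effect in the other two. The authors suggested that a well-chosen $p$ generally beats the smoothed NR network, and they asked how to choose it. We know of no earlier sharp bound on the benefit of this choice for the local rate, and of no analysis in which $p$ varies along the trajectory.

We address both questions at *regular* KKT points, meaning strictly complementary points with nonsingular Jacobian. Fix $1<p_0<p_1<\infty$ and put

$$h_p=1-\frac1p,\qquad \chi=\frac{h_{p_1}}{h_{p_0}}>1.$$

Let $r$ be the sum of $n_i-2$ over the cones in which both the multiplier and the slack are nonzero. We call $r$ the number of *curved directions*. The *gain* of a time-dependent exponent with values in $[p_0,p_1]$ is its local exponential rate divided by the best rate of a constant exponent in that interval. Our results are as follows.

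1. The rate for a constant exponent is nondecreasing in $p$. At $p=2$ it equals the rate of the unsmoothed NR gradient network. For $p>2$ it exceeds that rate by a factor of at most $(2-2/p)^2$, and this factor is attained (Theorem 4.1, Example 5.1).
2. If $r\le1$, the gain is at most $1$. For every $r\ge2$, the supremum of the gain lies between $\chi^{2r-2}$ and $\chi^{7r}$ (Theorems 4.2 and 5.1).
3. With $d$ neurons, the gain is at most $(\chi+\dots+\chi^d)/d$. If $h_{p_0}^k=h_{p_1}^{k+1}$ for some positive integer $k$, this is sharp up to a factor independent of $d$ (Theorems 4.2 and 5.2). The intervals $[4/3,2]$ and $[2,2+\sqrt2]$ are of this kind.

Thus no constant exponent makes the classical FB network four times faster. Yet alternating $p=2$ with the slower exponent $p=4/3$ can multiply its rate by a factor of order $2^d/d$. The examples are strongly convex quadratic programs that satisfy Assumption 4.1 of [11]. The switching pattern depends on the program, and the acceleration is asymptotic in time (see Remark 4.2).

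Several ideas come from other fields. Our upper bounds adapt the spectral gap argument for inertial manifolds [12] and the circle criterion [17]. Fast decay by periodic transfer between modes appears in [5], where the perturbing operators can be designed freely. Products of powers of two positive definite matrices are known to admit negative eigenvalues [6]. Lemma 5.1 is a variant of the flag theory of matrix semigroups [2,15], combined with an averaging device from [1], and we prove it in full. The main difficulty here is to produce the transfer with one scalar control, within the structure of a KKT system.

Section 2 collects the tools we cite. Section 3 describes the network and its linearization. The upper bounds are proved in Section 4 and the examples are constructed in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

The eigenvalues of a symmetric matrix $M$ are written $\lambda_1(M)\le\lambda_2(M)\le\cdots$, and $\preceq$ is the semidefinite order. The eigenvalues of a general matrix $X$ are written $\zeta_1(X),\zeta_2(X),\dots$ in order of nonincreasing modulus. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$.

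Every vector has a spectral factorization $z=\xi_1c_1+\xi_2c_2$ with respect to a second-order cone, where $c_{1,2}=\frac12(1,\pm w)$ and $\|w\|=1$. A scalar function $\varphi$ acts by $\varphi^{\rm soc}(z)=\varphi(\xi_1)c_1+\varphi(\xi_2)c_2$. Applying this cone by cone, one defines the generalized FB function and the NR function by

$$\phi_p(z,s)=(|z|^p+|s|^p)^{1/p}-z-s,\qquad \phi_{\rm NR}(z,s)=z-(z-s)_+ .$$

Both vanish exactly when $z,s\in\mathcal K$ and $z^Ts=0$; see [13] for $\phi_p$.

**Lemma 2.1.** *If $\varphi$ is $C^1$ on an open interval containing $\xi_1,\xi_2$, then $\varphi^{\rm soc}$ is $C^1$ near $z$. Its derivative at $z$ acts on $\mathbb Rc_1$, $\mathbb Rc_2$ and $\{c_1,c_2\}^\perp$ as multiplication by*

$$\varphi'(\xi_1),\qquad\varphi'(\xi_2),\qquad\int_0^1\varphi'(\xi_1+t(\xi_2-\xi_1))\,dt .$$

**Proof.** See [4]. □

**Lemma 2.2.** *Let $E\subset\mathbb R$ have finite measure and let $0<c<1$. The set of $x$ such that $|E\cap[x,x+\delta]|>c\delta$ for some $\delta>0$ has measure at most $|E|/c$. The same holds for the intervals $[x-\delta,x]$.*

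**Proof.** This is the one-sided maximal inequality; see [14]. □

**Lemma 2.3.** *Suppose that $M_0,M_1,I$ generate the Lie algebra of all real $d\times d$ matrices. Let $S$ be the set of positive multiples of finite products of matrices $e^{-tM_0}$ and $e^{-tM_1}$ with $t\ge0$. Then $I$ lies in the closure of the interior of $S$.*

**Proof.** This is Krener's accessibility theorem [9] for the right-invariant vector fields given by $-M_0,-M_1,\pm I$. □

## 3. Generalized FB neural network model with a variable exponent

For $u=(x,y,z)\in\mathbb R^d$, let

$$H_p(u)=\begin{bmatrix}Ax-b\\ \nabla f(x)-A^Ty+\nabla g(x)z\\ \phi_p(z,-g(x))\end{bmatrix},\qquad \Psi_p(u)=\tfrac12\|H_p(u)\|^2 .$$

The zeros of $H_p$ are the KKT points of (1). A *schedule* is a measurable function $p(\cdot):[0,\infty)\to[p_0,p_1]$. We study the absolutely continuous solutions of

$$\frac{du}{dt}=-\nabla\Psi_{p(t)}(u).\tag{2}$$

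A constant schedule gives the network of [11]. Replacing $\phi_p$ by $\phi_{\rm NR}$ gives the NR gradient network.

Let $u^*$ be a KKT point and put $s^*=-g(x^*)$. The point is *strictly complementary* if $z^*+s^*\in\operatorname{int}\mathcal K$.

**Lemma 3.1.** *Let $u^*$ be a strictly complementary KKT point.*

(a) *The Jacobian $H_p'(u)$ exists and is jointly continuous for $p\in[p_0,p_1]$ and $u$ near $u^*$.*

(b) *With $J=H_2'(u^*)$, we have $H_p'(u^*)=D_pJ$. The matrices $D_p$ are positive definite, commute, and equal the identity on a common subspace of codimension $r$. They satisfy*

$$D_p\preceq D_{p'}\preceq (h_{p'}/h_p)D_p\qquad(1<p\le p').\tag{3}$$

(c) *The NR residual is $C^1$ near $u^*$, and its Jacobian at $u^*$ is $J$ up to signs of rows.*

**Proof.** Since $|z^*|^p+|s^*|^p\in\operatorname{int}\mathcal K$, part (a) follows from Lemma 2.1 and the chain rule.

Consider one cone. If $z^*$ is interior, then $s^*=0$ and the differential of $-\phi_p$ is $ds$. If $s^*$ is interior, the differential is $dz$. Otherwise $z^*=\xi c_1$ and $s^*=\eta c_2$ with $\xi,\eta>0$. By Lemma 2.1, the differential of $-\phi_p$ is then

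$$ds\ \text{ along }c_1,\qquad dz\ \text{ along }c_2,\qquad \gamma_p\frac{\eta\,dz+\xi\,ds}{\xi+\eta}\ \text{ on }\{c_1,c_2\}^\perp.\tag{4}$$

Here, with $\xi/\eta=e^{2\tau}$,

$$\gamma_p=\frac{(\xi+\eta)(\xi^{p-1}-\eta^{p-1})}{\xi^p-\eta^p}=\frac{2\cosh\tau\,\sinh((p-1)\tau)}{\sinh(p\tau)},$$

and $\gamma_p=2h_p$ when $\tau=0$. We have $\gamma_2=1$ and, for $\tau\ne0$,

$$0<\frac{d}{dp}\log\gamma_p=\int_{p-1}^p\frac{\tau^2\,dt}{\sinh^2(t\tau)}\le\int_{p-1}^p\frac{dt}{t^2}=\frac d{dp}\log h_p .$$

This proves (b), with $D_p$ acting as the corresponding $\gamma_p$ on each subspace $\{c_1,c_2\}^\perp$.

For (c), note that $z^*-s^*$ has no zero spectral value. In the first two cases the differential of $\phi_{\rm NR}$ is $ds$ and $dz$, respectively. In the third, the derivative of the projection has the three multipliers $1$, $0$ and $\xi/(\xi+\eta)$. So the differential of $\phi_{\rm NR}$ is (4) with $\gamma_p=1$. □

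By part (a), the network (2) is defined near $u^*$ even when $p\ge4$.

**Definition 3.1.** A KKT point $u^*$ is *regular* if it is strictly complementary and $J$ is nonsingular. The *rate* $\omega[p(\cdot)]$ is the supremum of all $\omega$ for which there are $C,\delta>0$ such that every solution of (2) with $\|u(0)-u^*\|<\delta$ satisfies

$$\|u(t)-u^*\|\le Ce^{-\omega t}\|u(0)-u^*\|\qquad(t\ge0).$$

For a constant exponent we write $\omega(p)$.

Put $M_p=J^TD_p^2J$. Let $\Phi(t)$, with $\Phi(0)=I$, be the fundamental matrix of

$$\dot v=-M_{p(t)}v.\tag{5}$$

**Lemma 3.2.** *Let $u^*$ be regular.*

(a) *If $\omega<\omega[p(\cdot)]$, then $\|\Phi(t)\|=O(e^{-\omega t})$.*

(b) *If the schedule has period $T$, then $\omega[p(\cdot)]=-T^{-1}\log|\zeta_1(\Phi(T))|$.*

**Proof.** By Lemma 3.1, $\nabla\Psi_p(u)=M_p(u-u^*)+o(\|u-u^*\|)$ uniformly in $p$, and $M_p\succeq M_{p_0}\succ0$. Hence solutions starting near $u^*$ exist for all $t\ge 0$, and their distance to $u^*$ is nonincreasing. For each fixed $t$, variation of constants gives

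$$u(t)-u^*=\Phi(t)(u(0)-u^*)+o(\|u(0)-u^*\|).$$

Letting $u(0)\to u^*$ proves (a), and hence the inequality "$\le$" in (b).

Conversely, suppose $|\zeta_1(\Phi(T))|<e^{-\omega T}$. Choose $N$ with $\|\Phi(NT)\|<e^{-\omega NT}$. Near $u^*$, the distance then shrinks by at least the factor $e^{-\omega NT}$ over every $N$ periods. This proves "$\ge$". □

## 4. Stability analysis

Throughout this section, $u^*$ is a regular KKT point with $r$ curved directions. Convexity is not needed.

**Theorem 4.1.** *For $1<p\le p'$,*

$$\omega(p)\le\omega(p')\le(h_{p'}/h_p)^2\,\omega(p).$$

*The NR gradient network has rate $\omega(2)$. If $r=0$, then $\omega(p)$ does not depend on $p$.*

**Proof.** Lemma 3.2 gives $\omega(p)=\lambda_1(M_p)$, and its proof also applies to the NR network. Now use Lemma 3.1. □

The best constant exponent in $[p_0,p_1]$ is therefore $p_1$, and the gain of a schedule is $\omega[p(\cdot)]/\omega(p_1)$. To bound the gain in terms of $r$, we need a point around which a given set occupies at most half of every centered interval.

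**Lemma 4.1.** *Let $E\subset(0,\infty)$ be a finite union of compact intervals, and put $\mu=\int_Edt/t$. For any $\lambda,\varepsilon>0$ there is $\sigma\in(\lambda,\lambda e^{7\mu/2+\varepsilon})\setminus E$ such that*

$$|E\cap[\sigma-\delta,\sigma+\delta]|\le\delta\qquad\text{for all }\delta>0.$$

**Proof.** Apply Lemma 2.2 to $\log E$ with $c=4/9$. Each of the two exceptional sets contains $\log E$ up to finitely many points. So their union has measure at most $2\cdot\frac94\mu-\mu=\frac72\mu$. Choose $\sigma\notin E$ in the stated interval with $\log\sigma$ outside this union, and rescale so that $\sigma=1$. Then, for the measure $dt/t$, the set $E$ occupies at most $4/9$ of every interval with endpoint $1$.

Let $\delta<1$. The function $t\,\mathbf 1_{[1-\delta,1]}(t)$ is a positive mixture of indicators of intervals $[s,1]$. Integrating against $dt/t$ gives $|E\cap[1-\delta,1]|\le\frac49\delta$.

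Among subsets of $[1,1+\delta]$ with given $dt/t$-measure, a final segment has the largest length. By concavity and $2^{5/9}>13/9$,

$$|E\cap[1,1+\delta]|\le1+\delta-(1+\delta)^{5/9}\le\tfrac59\delta .$$

This proves the claim for $\delta\le1$. For $\delta>1$, the measure in question is at most $|E\cap[0,2]|+\delta-1\le\delta$. □

**Theorem 4.2.** *Every schedule with values in $[p_0,p_1]$ satisfies the following.*

(a) *If $r\le1$, then $\omega[p(\cdot)]\le\omega(p_1)$.*

(b) $\displaystyle\omega[p(\cdot)]\le\frac{\chi+\chi^2+\dots+\chi^d}{d}\,\omega(p_1)$.

(c) $\omega[p(\cdot)]\le\chi^{7r}\omega(p_0)$.

**Proof.** (a) We have $M_{p(t)}=M_{p_1}-\alpha(t)ww^T$ for a fixed vector $w$ and some $\alpha(t)\ge0$. Choose an ordered orthonormal eigenbasis of $M_{p_1}$, with signs such that $w$ has nonnegative coordinates. Then (5) preserves the nonnegative orthant. The solution starting at the first basis vector satisfies $\dot v_1\ge-\omega(p_1)v_1$. Now apply Lemma 3.2(a).

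(b) Let $G=J^TD_{p_0}D_{p_1}J$ and $\lambda_i=\lambda_i(G)$. By (3),

$$\frac{h_p}{h_{p_1}}G\preceq M_p\preceq\frac{h_p}{h_{p_0}}G.\tag{6}$$

In particular $\lambda_1\le\omega(p_1)$. Let $k$ be the first index with $\lambda_{k+1}>\chi\lambda_k$, and let $k=d$ if there is none.

Work in an ordered orthonormal eigenbasis of $G$. Denote the diagonal blocks of $M_{p(t)}$ of sizes $k$ and $d-k$ by $M_{11}$ and $M_{22}$. With $\sigma(t)=\lambda_kh_{p(t)}/h_{p_0}$, inequality (6) yields

$$M_{11}\preceq\sigma I,\qquad M_{22}\succeq\sigma I,\qquad\operatorname{tr}M_{11}\le(\chi+\dots+\chi^k)\lambda_1 .$$

Write the first $k$ columns of $\Phi$ as $\binom XY$, and put $Z=X^TX-Y^TY$, so that $Z(0)=I$. The off-diagonal blocks cancel in $\dot Z$, and

$$\dot Z=-2X^TM_{11}X+2Y^TM_{22}Y\succeq-2\sigma Z+2X^T(\sigma I-M_{11})X .$$

As long as $Z\succ0$, the inequality $Z\preceq X^TX$ gives $XZ^{-1}X^T\succeq I$. Therefore

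$$\frac d{dt}\log\det Z\ge-2k\sigma+2\operatorname{tr}(\sigma I-M_{11})=-2\operatorname{tr}M_{11}.$$

It follows that $Z$ stays positive definite, and

$$\|\Phi(t)\|^{2k}\ge\det Z(t)\ge\exp\big(-2t(\chi+\dots+\chi^k)\lambda_1\big).$$

Since $(\chi+\dots+\chi^k)/k$ increases with $k$, Lemma 3.2(a) proves (b).

(c) Write $M=M_{p_0}$ and $R=(M_{p_1}-M)^{1/2}$. Then $M_{p(t)}=M+RN(t)R$ with $0\preceq N(t)\preceq I$. Let

$$E=\bigcup_{k=1}^d[\lambda_k(M),\lambda_k(M_{p_1})].$$

By Lemma 3.1,

$$\int_E\frac{dt}t\le\log\frac{\det M_{p_1}}{\det M}\le2r\log\chi .$$

Take $\sigma$ from Lemma 4.1 with $\lambda=\omega(p_0)$. Since $\varepsilon$ is arbitrary there, it suffices to prove $\omega[p(\cdot)]\le\sigma$.

Define $F(\zeta)=I+R(M-\zeta I)^{-1}R$. We first show that

$$\operatorname{Re}\,w^*F(\sigma+iy)w>0\qquad(y\in\mathbb R,\ 0\ne w\in\mathbb C^d).\tag{7}$$

For real $t\notin E$ and $0\le\alpha\le1$, the matrix $M+\alpha R^2-tI$ is nonsingular, by monotonicity of eigenvalues. So $I+\alpha R(M-tI)^{-1}R$ is nonsingular for all these $\alpha$, which gives $F(t)\succ0$. This proves (7) for $y=0$.

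In the upper half-plane, $w^*F(\zeta)w$ is either a positive constant or has positive imaginary part. Its argument is thus harmonic, lies in $[0,\pi)$, and tends to zero at real points outside $E$. For $y>0$, the maximum principle for bounded harmonic functions gives

$$\begin{aligned}\arg w^*F(\sigma+iy)w&\le\int_E\frac{y\,dt}{(t-\sigma)^2+y^2}
=\int_0^\infty|E\cap[\sigma-\delta,\sigma+\delta]|\,\frac{2\delta y\,d\delta}{(\delta^2+y^2)^2}\\
&<\int_0^\infty\frac{2\delta^2y\,d\delta}{(\delta^2+y^2)^2}=\frac\pi2 .\end{aligned}$$

The second inequality is strict because $E$ misses a neighborhood of $\sigma$. Complex conjugation covers $y<0$, so (7) holds.

Suppose now that $\omega[p(\cdot)]>\sigma$. Extend the schedule by $p_0$ for $t<0$. Let $v$ solve (5) on $\mathbb R$, with $v(0)$ an eigenvector of $M$ for the eigenvalue $\omega(p_0)<\sigma$. By Lemma 3.2(a), $w(t)=e^{\sigma t}v(t)$ decays exponentially as $t\to\pm\infty$. With $a=NRw$, it satisfies

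$$\dot w=-(M-\sigma I)w-Ra.$$

The Fourier transforms therefore satisfy $(M-(\sigma+iy)I)\hat w=-R\hat a$, and so $\hat a-R\hat w=F(\sigma+iy)\hat a$. By Plancherel's identity,

$$\frac1{2\pi}\int\operatorname{Re}\,\hat a^*F(\sigma+iy)\hat a\,dy=\int (Rw)^T(N^2-N)(Rw)\,dt\le0 .$$

Now (7) forces $\hat a=0$, and then $\hat w=0$. This contradicts $v(0)\neq0$. □

**Remark 4.1.** Parts (a) and (c) also hold for adaptive rules, that is, when the schedule may depend on $u(0)$ while $C$ and $\delta$ in Definition 3.1 do not. Indeed, take $u(0)=u^*+\varepsilon v_0$, let $\varepsilon\to0$, and pass to a weak-* limit of the matrices $M_{p(t)}$. This gives a solution of $\dot v=-M(t)v$, $v(0)=v_0$, with the same decay bound and with $M_{p_0}\preceq M(t)\preceq M_{p_1}$. The proofs of (a) and (c) use only these inequalities and one initial vector chosen in advance.

**Remark 4.2.** No schedule removes the initial transient. Let $v$ solve (5), starting at a unit eigenvector $v_0$ of $M_{p_1}$ for $\omega(p_1)$. Completing the square gives

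$$\frac d{dt}\|v-v_0\|^2\le\tfrac12v_0^TM_{p(t)}v_0\le\tfrac12\omega(p_1).$$

So halving this error takes time at least $1/(2\omega(p_1))$.

**Remark 4.3.** Examples 5.1 and 5.2 of [11] have $r=0$, since the first has an interior solution and the second uses $\mathcal K^2$. The other two examples have $r\le1$. Thus, provided their KKT points are regular, none of the four can gain from a schedule. In the first two, the rate is then independent of $p$, so the opposite trends reported there are not differences in exponential rate.

## 5. Examples

### 5.1. A family of quadratic programs

Fix $0<\varrho\le1$. In $\mathbb R^{r+2}$, let $z^*=(1,1,0,\dots,0)$ and $s^*=\varrho(1,-1,0,\dots,0)$. Consider

$$\min\ \tfrac12x^TQx+(z^*)^TBx\quad\text{s.t.}\quad s^*+Bx\in\mathcal K^{r+2},\tag{8}$$

where $Q\succ0$ and $B\in\mathbb R^{(r+2)\times n}$ has full row rank. This program is strongly convex and satisfies Slater's condition. Its unique KKT point is $(0,z^*)$, which is strictly complementary and has $r$ curved directions. Here $d=n+r+2$.

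From now on we use an orthonormal basis of $\mathbb R^{r+2}$ in which $e_{r+1}$ is parallel to $z^*$ and $e_{r+2}$ is parallel to $s^*$. By (4), the rows of the Jacobian are, up to sign,

$$\ell_j=(Qe_j,-Be_j)\ \ (j\le n),\qquad\ell_{n+1}=(B^Te_{r+1},0),\qquad\ell_{n+2}=(0,e_{r+2}),$$

together with $\sqrt{\theta(p)}\,w_i$ for $i\le r$, where

$$w_i=(B^Te_i,\varrho e_i),\qquad\theta(p)=\Big(\frac{1-\varrho^{p-1}}{1-\varrho^p}\Big)^2 .$$

For $\varrho=1$ we read $\theta(p)=h_p^2$. Put $\theta_0=\theta(p_0)$ and $\theta_1=\theta(p_1)$, so that $0<\theta_0<\theta_1<1$. Then $M_p=M(\theta(p))$, where

$$M(\theta)=\sum_{j=1}^{n+2}\ell_j\ell_j^T+\theta\,\Pi,\qquad\Pi=\sum_{i=1}^rw_iw_i^T.\tag{9}$$

A vector $(x,z)$ orthogonal to all rows satisfies $x^TQx=z^TBx=-\varrho\sum_{i\le r}z_i^2$. Hence $x=0$, and then $B^Tz=0$ gives $z=0$. So the KKT point is regular. Since the Jacobian is square and has the unit row $\ell_{n+2}$,

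$$\omega(p)\le1\qquad\text{for every constant }p>1.\tag{10}$$

By *diagonal data* we mean $Q=\operatorname{diag}(q_j)$ and $B=[\operatorname{diag}(\beta_j)\ \ 0]$ with all $q_j,\beta_j>0$. Then $M(\theta)$ splits into the coordinate planes $(x_j,z_j)$ for $j\le r+2$ and the lines $x_j$ for $j>r+2$. Its eigenvalues are as follows.

- If $i\le r$ and $q_i=\varrho$, then $w_i\perp\ell_i$. These two vectors have eigenvalues $\theta\nu_i$ and $\nu_i$, where $\nu_i=\beta_i^2+\varrho^2$.
- For $j=r+1$, the two eigenvalues have sum $q_j^2+2\beta_j^2$ and product $\beta_j^4$. With $(q_j,\beta_j)=(1,L)$, both tend to infinity with $L$.
- For $j=r+2$, they have sum $q_j^2+\beta_j^2+1$ and product $q_j^2$. With $(q_j,\beta_j)=(L,1)$, one tends to infinity and the other tends to $1$.
- For $j>r+2$, the eigenvalue is $q_j^2$.

**Example 5.1.** Take $\varrho=1$, $r=1$, $n=3$, and let $(q_j,\beta_j)$ be $(1,1/L)$, $(1,L)$ and $(L,1)$ for $j=1,2,3$. Given $p'$, for large $L$ we have $\omega(p)=h_p^2(1+L^{-2})$ for all $p\le p'$. So the upper bound in Theorem 4.1 is attained.

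### 5.2. Averaging eigenvalues by switching

In this subsection, $M(\theta)$ for $\theta_0\le\theta\le\theta_1$ is any affine family of symmetric $d\times d$ matrices. A *word* is a finite product of factors $e^{-tM(\theta_0)}$ and $e^{-tM(\theta_1)}$ with $t\ge0$. Its *duration* is the sum of the times $t$.

We call the family *twisted at $k$* if there are $\vartheta_1,\vartheta_2,\vartheta_3\in[\theta_0,\theta_1]$ with $\lambda_k(M(\vartheta_i))<\lambda_{k+1}(M(\vartheta_i))$ and

$$\det(V_1^TV_2)\det(V_2^TV_3)\det(V_3^TV_1)<0.\tag{11}$$

Here the columns of $V_i$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $M(\vartheta_i)$. The condition does not depend on the choice of these bases, and it persists under small perturbations of the family.

**Lemma 5.1.** *Suppose that*

(i) *$M(\theta_0),M(\theta_1),I$ generate the full matrix Lie algebra, and $M(\theta_1)$ has simple eigenvalues;*

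(ii) *the family is twisted at every $k<k_0$, where $k_0\le d$.*

*Then for every $\omega<\frac1{k_0}\sum_{k\le k_0}\lambda_k(M(\theta_1))$ there is a word $X$ of duration $T>0$ with $|\zeta_1(X)|<e^{-\omega T}$.*

**Proof.** Let $S$ be the semigroup of positive multiples of words, and let $U$ be its interior. Then $SU\cup US\subset U$, so Lemma 2.3 gives $S\subset\overline U$. By the Lie product formula, $\overline U$ contains all products of matrices $e^{-tM(\theta)}$ with $t\ge0$ and $\theta\in[\theta_0,\theta_1]$. The set $U$ is path-connected, because any $X,Y\in U$ can be joined to $XY$ within $XS$ and $SY$, respectively.

*Step 1: for each $k<k_0$, some $X\in U$ has $|\zeta_k(X)|=|\zeta_{k+1}(X)|$.*

The inequality $|\zeta_k|>|\zeta_{k+1}|$ says that the exterior power $\bigwedge^kX$ has a simple eigenvalue of strictly largest modulus. This eigenvalue is $\zeta_1\cdots\zeta_k$, and it is real, nonzero and continuous in $X$. If the inequality held throughout $U$, this eigenvalue would have one sign on $U$. It would have the same sign at every point of $\overline U$ where the inequality holds.

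The sign is positive at $e^{-M(\vartheta_1)}$. Now take

$$X_t=e^{-tM(\vartheta_1)}e^{-tM(\vartheta_2)}e^{-tM(\vartheta_3)}.$$

As $t\to\infty$, positive multiples of $\bigwedge^kX_t$ converge to a product of three rank-one projections. The only nonzero eigenvalue of that product is the left side of (11). So the sign is negative at $X_t$ for large $t$, a contradiction.

*Step 2: accessible flags.*

A flag is a chain of subspaces of dimensions $1,\dots,d$. Call a flag $\mathcal F$ *accessible* if every flag can be mapped to $\mathcal F$ by some word. The image of an accessible flag under a word is accessible.

Suppose that $X\in U$ has a real eigenbasis, ordered by nonincreasing modulus of the eigenvalues. We claim that the flag $\mathcal F$ of this basis is accessible. Since $U$ is open, we may make the moduli strictly decreasing without changing the basis. Then $X^N\mathcal F'\to\mathcal F$ for an open dense set of flags $\mathcal F'$. The $U$-orbit of any flag is open, so it meets this set. Finally, $U^{-1}\mathcal F$ is an open neighborhood of $\mathcal F$. Hence one further element of $U$ reaches $\mathcal F$ exactly, which proves the claim.

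*Step 3: for $k<k_0$, changing only the $k$-dimensional member of an accessible flag gives an accessible flag.*

Take $X$ from Step 1. Each real Jordan block of $X$ is similar to a companion matrix. Perturb its characteristic polynomial, keeping it real, so that the roots keep their moduli, become distinct, and have arguments in $\pi\mathbb Q$. A power of the perturbed matrix lies in $U$, is diagonalizable with positive eigenvalues, and has $\zeta_k=\zeta_{k+1}$.

Its $k$th and $(k+1)$st eigenvectors may be replaced by any basis of their span. By Step 2, the assertion holds for one accessible flag. Every accessible flag is the image of this one under a word, so it holds for all of them.

*Step 4: averaging.*

Choose a word $W\in U$ whose leading principal minors, in the ordered eigenbasis of $M(\theta_1)$, are nonzero. Let $Y=We^{-tM(\theta_1)}$ and $\lambda_k=\lambda_k(M(\theta_1))$. As $t\to\infty$, the matrix $e^{t(\lambda_1+\dots+\lambda_k)}\bigwedge^kY$ tends to a rank-one matrix with nonzero trace. Hence $|\zeta_k(Y)|=e^{-t\lambda_k+O(1)}$ for all $k$, while $Y$ has duration $T_Y=t+O(1)$.

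Fix $t$ so large that these moduli are distinct and

$$\bar\zeta:=|\zeta_1(Y)\cdots\zeta_{k_0}(Y)|^{1/k_0}<e^{-\omega T_Y}.$$

The eigenvalues of $Y$ are then real. Let $\mathcal F_j$ be the flag obtained from its ordered eigenbasis by shifting the first $k_0$ vectors cyclically by $j$ places. By Steps 2 and 3, all $\mathcal F_j$ are accessible. Choose words $W_j$ with $W_j\mathcal F_{j-1}=\mathcal F_j$, and put

$$X=W_{k_0}Y^N\cdots W_2Y^NW_1Y^N .$$

This word fixes $\mathcal F_0=\mathcal F_{k_0}$, so it is triangular. Up to a factor independent of $N$, its $k$th diagonal entry has modulus $\bar\zeta^{\,k_0N}$ for $k\le k_0$, and $|\zeta_k(Y)|^{k_0N}\le\bar\zeta^{\,k_0N}$ for $k>k_0$. Its duration is $k_0NT_Y+O(1)$. A large $N$ completes the proof. □

### 5.3. Realization by quadratic programs

We return to the family (9). For an eigenvector $v$ of $M(\theta)$ with eigenvalue $\lambda$, put $a_j=\ell_j^Tv$ for $j\le n$ and $b_i=w_i^Tv$ for $i\le r$. Suppose that $B$ is as in diagonal data and $Q$ is any symmetric matrix. Multiplying the eigenvalue equation by $w_i^T$ gives

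$$(\lambda-\theta\nu_i)\,b_i=\beta_i\big((Q-\varrho I)a\big)_i,\qquad \nu_i=\beta_i^2+\varrho^2,\quad i\le r.\tag{12}$$

**Lemma 5.2.** *For fixed $\varrho$, $r\ge1$ and $n\ge r+2$, condition (i) of Lemma 5.1 holds for an open dense set of pairs $(Q,B)$.*

**Proof.** Each of the two requirements fails on an algebraic set of pairs $(Q,B)$. So it suffices to give one pair that satisfies them.

Take diagonal data with $q_i=\varrho$ for all $i\le r$. There are $r$ eigenvalues $\theta\nu_i$, and $n+2$ eigenvalues that do not depend on $\theta$. By Section 5.1, the latter can be varied freely in an open set. Choose them, together with a value of $\theta$, algebraically independent over $\mathbb Q(\theta_1)$. Then $M(\theta_1)$ has simple eigenvalues, and the differences $\lambda_j(M(\theta))-\lambda_k(M(\theta))$ for $j\neq k$ are nonzero and pairwise distinct.

Each unit eigenvector of the first kind has $b=\pm\sqrt{\nu_i}\,e_i$. Each one of the second kind has $b=0$ and $a=ce_j$ for some $j$ and some $c\ne0$. In the planes $j=r+1,r+2$, we have $c\neq0$ because the two rows in the plane are not orthogonal.

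Now add a small $\varepsilon>0$ to every entry of $Q$. For eigenvectors of the second kind, (12) gives

$$b_i=\frac{\varepsilon\beta_ic}{\lambda-\theta\nu_i}+O(\varepsilon^2)\qquad(i\le r).$$

Hence $v^T\Pi v'\ne0$ whenever $v$ and $v'$ are of different kinds.

In the eigenbasis of $M(\theta)$, polynomials in the operator $[M(\theta),\,\cdot\,]$ applied to $\Pi$ isolate each off-diagonal entry, as in [7]. So the Lie algebra contains the matrix units for both directions of every edge of a complete bipartite graph. These generate all traceless matrices. □

The next lemma is the main construction. We arrange the small eigenvalues as a chain of lines that cross as $\theta$ varies. One additional curved direction then twists all the crossings at once.

**Lemma 5.3.** *Let $r\ge2$ and $1<\nu_1<\dots<\nu_{r-1}$. Let $\mathcal N\subset[1,\infty)$ be a finite set containing $1,\nu_1,\dots,\nu_{r-1}$. Put $I_i=(\theta_0\nu_i,\theta_1\nu_i)$, and suppose that*

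$$1\in I_1,\qquad I_i\cap I_{i+1}\cap\mathcal N\ne\emptyset\quad(1\le i<r-1).$$

*Let $\bar\omega$ be the mean of the list formed by $\theta_1\nu_1,\dots,\theta_1\nu_{r-1}$ and the elements of $\mathcal N$ below $\theta_1\nu_{r-1}$. Then for every $\omega<\bar\omega$ there are a program (8) with $n=\#\mathcal N+2$ and a periodic schedule with values in $\{p_0,p_1\}$ whose rate exceeds $\omega$.*

**Proof.** Let $k_0$ be the length of the list.

*Step 1: crossing lines.*

Label the elements of $\mathcal N$ other than $1,\nu_1,\dots,\nu_{r-1}$ as $\nu_{r+3},\dots,\nu_n$. Take the following diagonal data, with $L$ large and fixed.

| $j$ | $j<r$ | $r$ | $r+1$ | $r+2$ | $j>r+2$ |
|---|---|---|---|---|---|
| $q_j$ | $\varrho$ | $\varrho+1$ | $1$ | $L$ | $\sqrt{\nu_j}$ |
| $\beta_j$ | $\sqrt{\nu_j-\varrho^2}$ | $L$ | $L$ | $1$ | – |

Let $\nu_{r+2}$ be the small eigenvalue in the plane $r+2$, which tends to $1$ as $L\to\infty$. Put $\mathcal H=\{1,\dots,n\}\setminus\{r,r+1\}$. As functions of $\theta$, the eigenvalues of $M(\theta)$ consist of:

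- the *sloped lines* $\theta\nu_i$ for $i<r$;
- the *horizontal lines* $\nu_j$ for $j\in\mathcal H$;
- five eigenvalues that tend to infinity with $L$, uniformly on $[\theta_0,\theta_1]$.

The unit eigenvector of a line does not depend on $\theta$. We choose its sign so that $(a,b)=(0,ce_i)$ for a sloped line and $(a,b)=(ce_j,0)$ for a horizontal line, where $c>0$ depends on the line.

For $\theta_0<\theta<\theta_1$, the $k_0$ lowest lines are the sloped lines and the horizontal lines below $\theta_1\nu_{r-1}$. For large $L$, their mean at $\theta_1$ exceeds $\omega$.

Join two of these lines if they cross in $(\theta_0,\theta_1)$. By the hypothesis on the intervals $I_i$, the resulting graph is connected. Therefore, for each $k<k_0$, the $k$th and $(k+1)$st lowest lines meet at some $\theta_*\in(\theta_0,\theta_1)$. Otherwise the lowest $k$ lines would never meet the others.

At such a meeting exactly two lines cross, a sloped line $i$ and a horizontal line $j$. Choose $\vartheta_1<\vartheta_2<\theta_*<\vartheta_3$ close to $\theta_*$, such that no two lines meet at these three parameters. Since $\nu_j=\theta_*\nu_i<\nu_i$, the unordered pair $\{i,j\}$ determines the crossing. So different values of $k$ give different pairs.

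*Step 2: a two-scale perturbation.*

Keep $B$ and set

$$Q=\operatorname{diag}(q_j)+\varepsilon\sum_{j\in\mathcal H}(e_re_j^T+e_je_r^T)+\varepsilon^2(t_{ij}).$$

The symmetric matrix $(t_{ij})$ is supported on $\mathcal H\times\mathcal H$ and will be chosen in Step 3.

At the chosen parameters, the eigenvalues and unit eigenvectors continuing the lines are analytic in $\varepsilon$. Changing the signs of $x_r$ and $z_r$ replaces $\varepsilon$ by $-\varepsilon$. Hence $a_r$ and $b_r$ are odd in $\varepsilon$. The other coordinates of $a$ and $b$, the eigenvalues, and the inner products between these eigenvectors are all even. Write

$$a_r=c\,\varepsilon\,\tilde a+O(\varepsilon^3),\qquad b_r=c\,\varepsilon\,\tilde b+O(\varepsilon^3).$$

Multiplying the eigenvalue equation by $\ell_r^T$ gives

$$(\lambda-L^2)a_r=(Q^2a)_r+\theta Lb_r+\varepsilon\theta\sum_{i<r}\beta_ib_i.\tag{13}$$

Put $\Lambda=L^2+q_r^2$, and recall that $\nu_r=L^2+\varrho^2$. We compare the terms of order $\varepsilon$ in (13) and in (12) with index $r$.

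For the sloped line $i$, this gives

$$\theta(\nu_i-\nu_r)\tilde b=L\tilde a,\qquad(\theta\nu_i-\Lambda)\tilde a=\theta(L\tilde b+\beta_i).$$

Consequently

$$\tilde b(\theta)=\frac{L\beta_i}{(\Lambda-\theta\nu_i)(\nu_r-\nu_i)-L^2},\tag{14}$$

which is strictly increasing in $\theta$ when $L$ is large.

For the horizontal line $j$ at $\theta=\vartheta_3$, we mark all quantities by a prime. We get

$$(\nu_j-\vartheta_3\nu_r)\tilde b'=L(\tilde a'+1),\qquad(\nu_j-\Lambda)\tilde a'=q_r+q_j+\vartheta_3L\tilde b'.$$

For large $L$ this system has a unique solution, which does not depend on $(t_{ij})$. Moreover $\tilde b'\ne0$. Otherwise $\Lambda-\nu_j=q_r+q_j$, whereas the left side has order $L^2$ and the right side is $O(L)$.

Finally, (12) with index $i$ gives

$$b_i'=c'\varepsilon^2\,\frac{\beta_i(\tilde a'+t_{ij})}{\nu_j-\vartheta_3\nu_i}+O(\varepsilon^4).\tag{15}$$

*Step 3: twisting each crossing.*

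Fix $k<k_0$ and its pair $i,j$. For $s=1,2$, let $v_s$ be the eigenvector of the sloped line $i$ at $\vartheta_s$, with eigenvalue $\lambda^{(s)}$. Let $v'$ be the eigenvector of the horizontal line $j$ at $\vartheta_3$, with eigenvalue $\lambda'$. By symmetry of (9),

$$(\lambda'-\lambda^{(s)})\,v_s^Tv'=(\vartheta_3-\vartheta_s)\,v_s^T\Pi v' .$$

The last inner product is $b^Tb'$, and only its coordinates $i$ and $r$ contribute at order $\varepsilon^2$. By (15),

$$v_s^Tv'=cc'\varepsilon^2\,\frac{\vartheta_3-\vartheta_s}{\nu_j-\vartheta_s\nu_i}\left[\frac{\beta_i(\tilde a'+t_{ij})}{\nu_j-\vartheta_3\nu_i}+\tilde b(\vartheta_s)\,\tilde b'\right]+O(\varepsilon^4).$$

The factor before the bracket is positive. By (14) and $\tilde b'\neq0$, the second term in the bracket takes different values for $s=1$ and $s=2$. We can therefore choose $t_{ij}=t_{ji}$ so that the two brackets have opposite signs. Different values of $k$ use different entries, so these choices can be made simultaneously. Set the remaining entries to zero.

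In $V_1,V_2,V_3$, list first the eigenvectors of the $k-1$ lines below the crossing, in a common order. The last columns are $v_1,v_2,v'$. Eigenvectors of the same line have inner product $1+O(\varepsilon^2)$, and those of different lines have inner product $O(\varepsilon^2)$. Hence

$$\det(V_1^TV_2)=1+O(\varepsilon^2),\qquad\det(V_s^TV_3)=v_s^Tv'+O(\varepsilon^4).$$

So for small $\varepsilon>0$, inequality (11) holds for every $k<k_0$.

*Step 4: conclusion.*

For small $\varepsilon$, the family is twisted at every $k<k_0$, the matrix $Q$ is positive definite, $B$ has full row rank, and the $k_0$ smallest eigenvalues of $M(\theta_1)$ have mean greater than $\omega$. All these conditions are open. By Lemma 5.2, a further small perturbation of $(Q,B)$ also gives condition (i).

Lemma 5.1 now supplies a word. Repeating it defines a periodic schedule with values in $\{p_0,p_1\}$. By Lemma 3.2(b), its rate exceeds $\omega$. □

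### 5.4. Exponentially large gains

**Theorem 5.1.** *Let $1<p_0<p_1$, $r\ge2$ and $\varepsilon>0$. There is a strongly convex quadratic program (8) over $\mathcal K^{r+2}$, with a regular KKT point, such that every constant exponent $p>1$ has rate at most $1$, while some periodic schedule with values in $\{p_0,p_1\}$ has rate greater than $\chi^{2r-2}-\varepsilon$.*

**Proof.** Take $\varrho=1$, so that $\theta_1/\theta_0=\chi^2$. For $1<\kappa<\chi^2$, put $\nu_i=\kappa^i/\theta_1$. Then $I_i=(\kappa^i/\chi^2,\kappa^i)$, so $1\in I_1$ and consecutive intervals overlap.

Let $\mathcal N$ consist of $1$, the numbers $\nu_i$, a point greater than $1$ in each overlap, and many points just below $\kappa^{r-1}$. Then $\bar\omega$ is as close to $\kappa^{r-1}$ as we wish. Take $\kappa$ close to $\chi^2$, and apply Lemma 5.3 and (10). □

Together with Theorem 4.2(a), this shows that a gain above $1$ is possible exactly when $r\ge2$. The examples above use many variables. For certain intervals, almost all of the extra variables can be dispensed with.

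**Theorem 5.2.** *Suppose that $h_{p_0}^k=h_{p_1}^{k+1}$ for an integer $k\ge1$, and let $d\ge k+8$. Let $\Gamma_d$ be the supremum of the gain over all programs with $d$ neurons, all regular KKT points and all schedules in $[p_0,p_1]$. Then*

$$\chi^{-k-7}\,\frac{\chi^d}{d}\le\Gamma_d\le\frac{\chi}{\chi-1}\,\frac{\chi^d}{d}.$$

*The lower bound is achieved by a program (8) and a periodic schedule with values in $\{p_0,p_1\}$.*

**Proof.** The upper bound follows from Theorem 4.2(b).

The hypothesis means that $h_{p_1}=\chi^{-k}$ and $h_{p_0}=\chi^{-k-1}$. Take $\varrho=e^{-2\tau}$ with $\tau>0$ small. Then

$$\log\theta(p)=2\tau+2\log\frac{\sinh((p-1)\tau)}{\sinh(p\tau)}=2\log h_p+2\tau+O(\tau^2).$$

Hence $\kappa=\chi^2\exp\big(-2\tau/(k+\frac12)\big)$ satisfies $\kappa>1$ and

$$\theta_0\kappa^{k+1}<1<\theta_1\kappa^k .$$

Put $r=\lfloor(d-k-4)/2\rfloor\ge2$, $\nu_i=\kappa^{i+k}$ and $\mathcal N=\{1,\kappa,\dots,\kappa^{r-1+k}\}$. Each $I_i$ contains $\kappa^{i-1}$ and $\kappa^i$, so Lemma 5.3 applies. The network has $\#\mathcal N+r+4=2r+k+4$ neurons. If this number is $d-1$, add one large element to $\mathcal N$.

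The list defining $\bar\omega$ has fewer than $d$ entries, and its largest entry exceeds $\kappa^{r-1}$. For small $\tau$ we obtain

$$\bar\omega>\frac{\kappa^{r-1}}{d-1}>\frac{\chi^{2r-2}}d\ge\frac{\chi^{d-k-7}}d .$$

Lemma 5.3 and (10) complete the proof. □

**Example 5.2.** The interval $[4/3,2]$ has $k=1$ and $\chi=2$. Therefore

$$\frac{2^{d-8}}d\le\Gamma_d\le\frac{2^{d+1}}d\qquad(d\ge9).$$

The interval $[2,2+\sqrt2]$ has $k=1$ and $\chi=\sqrt2$, so there $\Gamma_d$ has exact order $2^{d/2}/d$. Both intervals lie in the range $(1,4)$, where the merit function is smooth everywhere [13].

## 6. Concluding remarks

At a regular KKT point, the local rate is maximized among constant exponents by the largest admissible one. For $p<4$, its advantage over the NR gradient network is a factor below $9/4$. Time-dependent exponents behave very differently. Their largest gain is exponential in the number of curved directions, and on the intervals of Theorem 5.2 we have determined its order in the number of neurons.

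Three questions remain open. First, the bounds $\chi^{2r-2}$ and $\chi^{7r}$ do not match, and the exact order in $d$ is unknown for other intervals. Second, our schedules come from an existence proof. We have no upper bound on their periods or on the constant $C$ in Definition 3.1, and we do not claim a practical acceleration method. Third, without strict complementarity the network need not have a linearization, so the effect of $p$ there requires a different analysis.

## References

[1] C. Bonatti, L.J. Díaz, E.R. Pujals, A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources, Ann. of Math. 158 (2003) 355–418.

[2] E.V. Castelani, J.A.N. Cossich, A.J. Santana, E.C. Viscovini, Invariant cones for semigroups and controllability of bilinear control systems, arXiv:2107.11475.

[3] J.-S. Chen, C.-H. Ko, S.-H. Pan, A neural network based on the generalized Fischer–Burmeister function for nonlinear complementarity problems, Inf. Sci. 180 (2010) 697–711.

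[4] J.-S. Chen, X. Chen, P. Tseng, Analysis of nonsmooth vector-valued functions associated with second-order cones, Math. Program. 101 (2004) 95–117.

[5] A. Eden, V.K. Kalantarov, S.V. Zelik, Counterexamples to regularity of Mañé projections in the theory of attractors, Russian Math. Surveys 68 (2013) 199–226.

[6] C.R. Johnson, C.J. Hillar, Eigenvalues of words in two positive definite letters, SIAM J. Matrix Anal. Appl. 23 (2002) 916–928.

[7] V. Jurdjevic, I. Kupka, Control systems subordinated to a group action: accessibility, J. Differential Equations 39 (1981) 186–211.

[8] C.-H. Ko, J.-S. Chen, C.-Y. Yang, Recurrent neural networks for solving second-order cone programs, Neurocomputing 74 (2011) 3646–3653.

[9] A.J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974) 43–52.

[10] X.-H. Miao, J.-S. Chen, C.-H. Ko, A smoothed NR neural network for solving nonlinear convex programs with second-order cone constraints, Inf. Sci. 268 (2014) 255–270.

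[11] X.-H. Miao, J.-S. Chen, C.-H. Ko, A neural network based on the generalized FB function for nonlinear convex programs with second-order cone constraints, Neurocomputing 203 (2016) 62–72.

[12] M. Miklavčič, A sharp condition for existence of an inertial manifold, J. Dynam. Differential Equations 3 (1991) 437–456.

[13] S.-H. Pan, S. Kum, Y. Lim, J.-S. Chen, On the generalized Fischer–Burmeister merit function for the second-order cone complementarity problem, Math. Comput. 83 (2014) 1143–1171.

[14] F. Riesz, Sur un théorème de maximum de MM. Hardy et Littlewood, J. London Math. Soc. 7 (1932) 10–13.

[15] L.A.B. San Martin, P.A. Tonelli, Semigroup actions on homogeneous spaces, Semigroup Forum 50 (1995) 59–88.

[16] J. Sun, W. Fu, J.H. Alcantara, J.-S. Chen, A neural network based on the metric projector for solving SOCCVI problem, IEEE Trans. Neural Netw. Learn. Syst. 32 (2021) 2886–2900.

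[17] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part II, IEEE Trans. Automat. Control 11 (1966) 465–476.
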